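# Convex Combinations and Minimum Principles in Convex Control

Claude

*Autonomous unpublished manuscript*

We give short proofs of two results from Hager's paper [1]. The first is the minimum principle used to evaluate the dual functional. For a Carathéodory integrand with local integrable bounds, and continuous convex constraints with a smooth strictly feasible function, the infimum of the integral over smooth feasible functions equals its value at a measurable pointwise minimizer. The second is the essential boundedness of optimal controls for linear dynamics, a smooth strongly convex cost, and smooth convex constraints satisfying a Slater condition. Each proof rests on one explicit convex combination. No selection theorem, partition of unity, or duality theorem is used.

## Introduction

The central result proved in [1] is Lemma 2.3, which reduces the evaluation of the dual functional of a convex control problem to pointwise minimization. The one statement that is both labeled a theorem and proved there is Theorem A2, on the boundedness of optimal controls. Both are proved below at full strength. We neither use nor reprove the theorems that [1] states without proof, or the error estimates of its Part II.

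Hager obtains the minimum principle from Lusin's theorem, two applications of Egoroff's theorem, a mollifier, and a smooth cutoff, with a separate argument when the value is $-\infty$. The interchange rules for decomposable spaces (see Rockafellar [4] and Bùi and Combettes [5]) do not apply to $C^\infty$. For rules covering continuous functions, based on continuous selections or partitions of unity, see [4], Bouchitté and Valadier [6], Perkkiö [7], and Garrido, Pérez-Aros and Vilches [8]. Hager and Ianculescu [3, §§6–7] return to the subject in the control setting. Our proof needs no patching, because the mollification of a bounded feasible function is almost feasible at *every* time, even where it approximates the function badly.

Hager's proof of boundedness starts from the strong duality theorem of Hager and Mitter [2] and derives a pointwise minimum condition by needle variations. Our proof compares the optimal control directly with one competitor, and it gives an explicit bound. For boundedness theorems under other hypotheses, see Torres [9] and Bettiol and Mariconda [10].

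The paper is arranged as follows:

Section 1 — States the control problem and the assumptions.

Section 2 — Proves the minimum principle and evaluates the dual functional.

Section 3 — Bounds the optimal control.

## Acknowledgments

Three devices are borrowed. Restoring feasibility by moving toward a Slater point is classical; see Robinson [11], and also [1]. Mollifying and then contracting by a factor near one was used by Hintermüller and Rautenberg [12] for constraints of the form $|z(t)|\le a(t)$, and (2.3) below adapts this to general convex constraints. Truncating a pointwise minimizer is standard in the theory of decomposable spaces [4, 5].

## 1. Notation and Assumptions

Function spaces are taken over $[0,1]$, and $AC$ is the space of absolutely continuous functions. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Vector inequalities hold componentwise, and $\nabla$ is the gradient in the variables other than $t$.

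With $z=(x,u)$ taking values in $R^n\times R^m$, the control problem is:

$$
\text{(C)}\qquad
\begin{aligned}
&\text{minimize } C(x,u)=\int_0^1 f(x(t),u(t),t)\,dt \quad\text{over } (x,u)\in AC\times L^2\\
&\text{subject to } \dot x=Ax+Bu \text{ almost everywhere},\quad x(0)=x_0,\\
&\qquad K_c(u(t),t)\le 0,\quad K_s(x(t),t)\le 0\quad\text{for all } t\in[0,1].
\end{aligned}
$$

We use the following conditions.

**(1.1)** The matrix functions $A,B$, the functions $f,K_c,K_s$, and the gradients $\nabla f,\nabla K_c,\nabla K_s$ are continuous.

**(1.2)** Each component of $K_c(\cdot,t)$ and $K_s(\cdot,t)$ is convex, and for some $\alpha>0$ and all $y,z,t$,

$$f(y,t)\ge f(z,t)+\nabla f(z,t)(y-z)+\tfrac{\alpha}{2}|y-z|^2 .$$

**(1.3)** Some continuous control $\bar u$, with trajectory $\bar x$, satisfies $K_c(\bar u(t),t)\le 0$ and $K_s(\bar x(t),t)<0$ for all $t$.

These conditions follow from assumptions (1.2)–(1.4) of [1], the inequality for $f$ by Taylor's formula. Taking $z=0$ in that inequality shows that $f$ is bounded below. Hence $C$ is well defined, with values in $(-\infty,+\infty]$.

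## 2. Minimum Principles

The first theorem is independent of Section 1. Given $\varphi:R^N\times[0,1]\to R$ and $K:R^N\times[0,1]\to R^l$, call a measurable function $z:[0,1]\to R^N$ *feasible* if $K(z(t),t)\le0$ for all $t$, and put

$$\Phi(z)=\int_0^1\varphi(z(t),t)\,dt .$$

THEOREM 2.1. *Assume the following:*

(1) *$\varphi(y,t)$ is continuous in $y$ and measurable in $t$.*

(2) *For each $r>0$ there is $g_r\in L^1$ such that every $z\in C^\infty$ with $\|z\|_\infty\le r$ satisfies $|\varphi(z(t),t)|\le g_r(t)$ almost everywhere.*

(3) *$K$ is continuous, each component of $K(\cdot,t)$ is convex, and some $\bar z\in C^\infty$ satisfies $K(\bar z(t),t)<0$ for all $t$.*

(4) *$\tilde z$ is feasible, and $\varphi(\tilde z(t),t)=\inf\{\varphi(y,t):K(y,t)\le0\}$ almost everywhere.*

*Then $\Phi(\tilde z)$ exists in $[-\infty,\infty)$, and*

$$\Phi(\tilde z)=\inf\{\Phi(z): z\in C^\infty,\ z \text{ feasible}\}. \tag{2.1}$$

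This contains [1, Lemma 2.3]: take $g_r=g(r,\cdot)$ in the notation used there. The hypothesis $\tilde z\in L^1$ of that lemma is not needed.

Proof. Let $\mu$ be the right side of (2.1). By (1), $\varphi(z(\cdot),\cdot)$ is measurable whenever $z$ is. By (2) and (4), $\varphi(\tilde z(\cdot),\cdot)$ is almost everywhere at most the integrable function $\varphi(\bar z(\cdot),\cdot)$. Thus $\Phi(\tilde z)$ exists, and (4) gives $\Phi(\tilde z)\le\mu$. For the opposite inequality, multiply $K$ by a positive constant so that $K_j(\bar z(t),t)\le-1$ for all $j$ and $t$.

We first show that

$$\mu\le\Phi(z)\quad\text{for every bounded feasible } z. \tag{2.2}$$

Choose $r>0$ with $|z(t)|,|\bar z(t)|\le r$ for all $t$. Take a smooth function $\theta$ on $R$ that is positive on $(-1,1)$ and zero elsewhere, and form the averages

$$z_k(t)=\frac{\int_0^1\theta(k(t-s))\,z(s)\,ds}{\int_0^1\theta(k(t-s))\,ds},\qquad k=1,2,\dots$$

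Then $z_k\in C^\infty$, $\|z_k\|_\infty\le r$, and $z_k(t)\to z(t)$ at each Lebesgue point of $z$ in $(0,1)$. By uniform continuity,

$$\varepsilon_k=\max\{|K_j(y,t)-K_j(y,s)|:\ |y|\le r,\ |t-s|\le 1/k,\ 1\le j\le l\}\longrightarrow 0 .$$

Since $z$ is feasible, $K_j(z(s),t)\le\varepsilon_k$ whenever $|t-s|\le1/k$. The vector $z_k(t)$ is an average of these values $z(s)$, so Jensen's inequality gives $K_j(z_k(t),t)\le\varepsilon_k$ for every $t$. Now set

$$y_k=\frac{z_k+\varepsilon_k\bar z}{1+\varepsilon_k}. \tag{2.3}$$

By convexity, $K_j(y_k(t),t)\le(\varepsilon_k-\varepsilon_k)/(1+\varepsilon_k)=0$. Thus $y_k$ is smooth and feasible, and $\mu\le\Phi(y_k)$. Moreover, $\|y_k\|_\infty\le r$ and $y_k\to z$ almost everywhere. Dominated convergence, with majorant $g_r$, gives $\Phi(y_k)\to\Phi(z)$. This proves (2.2).

Apply (2.2) to the bounded feasible functions

$$w_k(t)=\begin{cases}\tilde z(t)&\text{if } |\tilde z(t)|\le k,\\ \bar z(t)&\text{otherwise.}\end{cases}$$

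By (4), for almost every $t$ the sequence $\varphi(w_k(t),t)$ is bounded above by $\varphi(\bar z(t),t)$ and decreases to $\varphi(\tilde z(t),t)$. Monotone convergence gives $\mu\le\lim\Phi(w_k)=\Phi(\tilde z)$, whether or not this limit is finite. ∎

For the integrands that occur in the dual of (C), strong convexity supplies the minimizer $\tilde z$.

COROLLARY 2.2. *Let $f$ be as in* (1.1)–(1.2). *Suppose that $G:R^{n+m}\times[0,1]\to R^d$ and $\nabla G$ are continuous, $\eta\in L^1$, and $\eta(t)^TG(\cdot,t)$ is convex for almost every $t$. Put*

$$\varphi(z,t)=f(z,t)+\eta(t)^TG(z,t).$$

*Then there is $\tilde z\in L^1$ such that $\tilde z(t)$ minimizes $\varphi(\cdot,t)$ over $R^{n+m}$ for almost every $t$, and*

$$\inf\{\Phi(z):z\in AC\times L^\infty\}=\Phi(\tilde z). \tag{2.4}$$

Proof. Set $\eta=0$ on the exceptional null set. Then $\varphi$ satisfies the inequality in (1.2), so $\varphi(\cdot,t)$ is coercive and has a unique minimizer $\tilde z(t)$. Taking $y=\tilde z(t)$ in that inequality gives

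$$|\tilde z(t)-z|\le\tfrac2\alpha|\nabla\varphi(z,t)|\quad\text{for all } z\in R^{n+m}. \tag{2.5}$$

The right side tends to zero as $z\to\tilde z(t)$. Hence each coordinate of $\tilde z$ is a countable infimum of measurable functions:

$$\tilde z_i(t)=\inf\{z_i+\tfrac2\alpha|\nabla\varphi(z,t)|: z\in\mathbb Q^{n+m}\}.$$

Thus $\tilde z$ is measurable. Taking $z=0$ in (2.5) gives $|\tilde z(t)|\le c(1+|\eta(t)|)$ for a constant $c$, so $\tilde z\in L^1$.

Theorem 2.1 now applies with $K\equiv-1$, $\bar z=0$, and $g_r$ a constant multiple of $1+|\eta|$. Since $C^\infty\subset AC\times L^\infty$, it gives "$\le$" in (2.4). Pointwise minimality gives "$\ge$". ∎

REMARK 2.3. Under (1.1)–(1.2), take

$$\eta=(\dot p,p,\lambda,\dot\nu),\qquad G(z,t)=\bigl(-x,\ -A(t)x-B(t)u,\ K_c(u,t),\ K_s(x,t)\bigr),$$

where $p\in AC$ and $\lambda,\dot\nu\in L^1$ are nonnegative. The left side of (2.4) is then Hager's functional $\mathscr L_0(p,\lambda,\dot\nu)$, and we obtain [1, Corollary 2.4]. For affine state constraints, the choice in [1, (2.31)], where $q$ is absolutely continuous, gives the formula of [1, Corollary 2.6] in the same way.

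## 3. Bounded Controls

To bound an optimal control, we replace it by $\bar u$ on a measurable set. This perturbs the state, which may violate the state constraint. The change in cost is also hard to estimate directly, since no upper growth condition is imposed on $f$. We remove both difficulties by forming a convex combination with the Slater pair and assigning the whole state perturbation to that pair.

THEOREM 3.1. *Under* (1.1)–(1.3), *every optimal pair $(x^*,u^*)\in AC\times L^2$ for* (C) *has $u^*\in L^\infty$.*

This contains [1, Theorem A2].

Proof. Passing to the variables $x-\bar x$ and $u-\bar u$ preserves (1.1)–(1.3), so we may assume that $\bar x=0$, $\bar u=0$, and $x_0=0$. The trajectory $Sv$ of a control $v$ is then linear in $v$. By Gronwall's inequality, there is $L>0$ with

$$\|Sv\|_\infty\le L\|v\|_1 .$$

By (1.3), continuity, and compactness, there are $r>0$ and $M<\infty$ such that

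$$K_s(\xi,t)\le0\quad\text{and}\quad f(\xi,0,t)\le M\qquad\text{for } |\xi|\le r,\ t\in[0,1]. \tag{3.1}$$

Let $C^*=C(x^*,u^*)$. Since $f$ is bounded below and $C^*\le C(0,0)\le M$, the value $C^*$ is finite and the function

$$\Delta(t)=f(x^*(t),u^*(t),t)-f(x^*(t),0,t)$$

is integrable. Put $\kappa=L(M-C^*)/r\ge0$. We claim that

$$\int_E\Delta(t)\,dt\le\kappa\int_E|u^*(t)|\,dt\quad\text{for every measurable } E\subset[0,1]. \tag{3.2}$$

Let $v$ equal $u^*$ on $E$ and zero elsewhere, and set $\varepsilon=L\|v\|_1/r$. If $\varepsilon=0$, both sides of (3.2) vanish. Otherwise $\xi=-Sv/\varepsilon$ satisfies $\|\xi\|_\infty\le r$, and we define

$$(x,u)=\frac{(x^*,\,u^*-v)+\varepsilon\,(\xi,\,0)}{1+\varepsilon}. \tag{3.3}$$

This pair satisfies the differential equation and the initial condition, since

$$x=\frac{Su^*-Sv}{1+\varepsilon}=Su .$$

The pair $(x^*,u^*-v)$ satisfies the inequality constraints, because $u^*(t)-v(t)$ is either $u^*(t)$ or $0$. So does $(\xi,0)$, by (3.1) and (1.3). By convexity, $(x,u)$ is therefore feasible in (C).

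Optimality of $(x^*,u^*)$ and convexity of $f(\cdot,t)$ now give

$$(1+\varepsilon)C^*\le C(x^*,u^*-v)+\varepsilon\,C(\xi,0)\le C^*-\int_E\Delta(t)\,dt+\varepsilon M .$$

Hence $\int_E\Delta\le\varepsilon(M-C^*)$, which is (3.2).

Since $E$ is arbitrary, $\Delta\le\kappa|u^*|$ almost everywhere. The number $b=\max_t|\nabla f(x^*(t),0,t)|$ is finite because $x^*$ is continuous, and (1.2) gives

$$\tfrac\alpha2|u^*(t)|^2-b\,|u^*(t)|\le\Delta(t)\le\kappa\,|u^*(t)|$$

almost everywhere. In the original variables, this yields

$$\|u^*-\bar u\|_\infty\le\frac{2(b+\kappa)}{\alpha}. \qquad ∎$$
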